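# Overbooking the Block: Which Diversity Policies Can a Blockchain Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiered fee mechanisms promise a share of the block to each of several delays, and these shares add up to 100%. We ask whether they have to. We use the steady state model of Kiayias, Koutsoupias, Lazos and Panagiotakos, and read a share as a promise that every user does at least as well as in a dedicated market of that size and delay.

When urgency is one-dimensional and independent of value, we determine exactly which vectors of shares a deterministic mechanism can guarantee. Their sum can be arbitrarily large. If demand is $\rho$ times the throughput, a share $a$ can be promised to *every* delay at once if and only if $a(1+\ln(\rho/a))\le 1$. Every user weakly prefers the resulting menu to every truthful mechanism that uses an $a$ fraction of the throughput.

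For finitely many delays, the optimal menu is the steady state of a prior-free variant of EIP-1559 in which myopic users send one extra bit per tier. Stable tier demands alone certify a common share of at most $1/k+1/\rho$ for $k$ delays. For correlated loads with bounded elasticity, price range and delays, we find the exact worst-case cost of giving every delay the same share. Under exponential discounting at bounded rates we prove a square-root bound on this cost, and the smaller of the two bounds is tight up to a constant.

## 1 Introduction

A blockchain serves applications that disagree about how long a transaction can wait. To keep the patient ones from being priced out during congestion, Kiayias, Koutsoupias, Lazos and Panagiotakos [15] introduced *diversity policies*, which promise a share of the throughput to each of several delays. Their Tiered Pricing mechanism cuts the block into tiers, gives each tier a delay, and lets a separate copy of EIP-1559 find its price.

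Cutting up the block puts the applications in conflict. Whatever is promised to one delay is taken from another, and with $k$ tiers some delay receives at most $1/k$. Choosing the delays and shares is left to the designer.

This accounting is conservative, because one transaction can honor several promises. Consider a university that promises admission to the top tenth of its applicants under each of several weightings of two exams. It does not need a separate set of places for every weighting, since many applicants do well under several. Likewise, a transaction that would win space at a delay of ten blocks may also win it at twenty, and it only has to be included once. We ask how much of this overlap can be relied upon without knowing the demand: *by how much can a block be overbooked?*

**Our Contributions.** We study clauses that promise a share $a$ at delay $d$, at the price that clears a market of that size. Tiered Pricing implements such clauses when the shares sum to one. To our knowledge, no larger region has been established.

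Our main result (Theorem 1) gives the exact region when urgency is one-dimensional and independent of value. Let $\rho>1$ be the ratio of demand to throughput. Shares $a_1,\dots,a_k$ at $k\ge2$ distinct delays can be guaranteed under all such loads if and only if
$$g+\sum_i (a_i-g)^+\le 1,\qquad\text{where } g \text{ solves}\quad \sum_i \ln^+\frac{a_i}{g}=\ln\frac{\rho}{g}.$$
The delays do not appear, and clauses with share below $g$ cost nothing in the worst case, however many there are. A posted menu achieves this region, and no deterministic mechanism does better, even if it is not truthful.

In particular, all delays can simultaneously receive a share of $(1-o(1))/\ln\rho$ as $\rho$ grows. At $\rho=2$, the designer can promise 80% to immediate service and 21.8% to *each* other delay.

We then ask what the protocol must observe. Expected tier demands at a stable state certify a common share of at most $1/k+1/\rho$ (Proposition 1). Our *Shared Pricing* mechanism also asks each transaction which tiers it would have accepted. Its steady state uses the least possible space under every load (Proposition 2).

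Finally, we allow any correlation between value and urgency. Suppose that elasticity is at most $\varepsilon$ and market prices span a factor of at most $R$ over a bounded interval of delays. Then promising the same share to all these delays takes at most $1+\varepsilon\ln R$ times the space of promising it to one. Under exponential discounting the factor is also $O(1+\sqrt{\varepsilon\ln R\cdot\ln K})$, where $K\ge2$ bounds the normalized discount rates (Theorem 2). Under sufficient congestion, and allowing unbounded values, the first bound is exact and the smaller of the two is tight up to a constant (Theorem 3).

### 1.1 Related Work

The closest work is [15], whose model and notion of implementation we use. EIP-1559 was proposed in [6]. Incentives in fee mechanisms are analyzed in [17, 8], price dynamics in [10, 16], and welfare with patient users in [1]. Recent proposals [12, 13] admit patient transactions into the slack left by ordinary traffic, and [13] notes as a drawback of tiers that faster ones lose the space given to slower ones. These works do not ask which shares can be promised together. Priority service was studied much earlier by Chao and Wilson [7], and counting one person toward several quotas is a known convention in reserve systems (see [18]).

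Several of our tools have classical antecedents. For two clauses, the upper bound of Theorem 1 is Harris's inequality [14]. The hyperbola in its proof is the one behind the logarithmic number of maxima of a planar sample [5]. Under exponential discounting, the users served by our all-delays menu form a union of halfplanes of equal measure, a one-sided version of the *wet part* of [4, 3]. Factors of the form $1+\ln R$ are familiar from online booking [2]. Our square-root bound adapts polygonal approximation of convex curves [9], and the integral in its lower bound is the Shtarkov integral of a Gamma family (see [11]). Our proofs do not depend on these results.

## 2 Preliminaries

The throughput is $B$ transactions per block. Transactions arrive at rate $n>B$, and $\rho=n/B$ is the *congestion*. Each has a value function $v:[1,\infty)\to\mathbb R_{>0}$ of the delay, which is continuous, nonincreasing and tends to zero. Value functions are drawn from a distribution $F$, the *load*. We write
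$$N(d,p)=n\Pr[v(d)>p].$$
Throughout, we assume that $N(d,p)=b$ has a unique solution $p>0$ for every $d$ and every $b\in(0,n)$.

This holds for the *regular* loads of [15]. In these, $v(d)=v_0h(d)$, the discount function $h\le1$ is continuous and strictly decreases to zero, and given $h$, the value $v_0\in[0,1]$ has a positive density.

A mechanism deterministically offers each value function a delay $d$ and a price $p$, and it may depend on $n$ and $F$. The utility is $u(v)=(v(d)-p)^+$. A transaction is *served* if $u(v)>0$, and the *space* of the mechanism is $\rho\Pr[u(v)>0]$. The mechanism fits in the blockchain if its space is at most 1. As in [15], this is a constraint on expectations. Indifferent users have probability zero in all our examples.

A truthful mechanism is a menu of pairs $(d,p)$ from which each user takes a best one. A *policy* is a set of *clauses* $(a,d,p)$. Following [15], a mechanism *implements* it if every clause satisfies
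$$n\Pr\big[u(v)\ge v(d)-p>0\big]\ \ge\ aB. \tag{1}$$

We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

## 3 Overbooked Policies

A policy that is agreed before the demand is known should let its prices follow the load. There is a canonical way to do so.

**Definition 1 (Market clause).** For $a\in(0,1]$, the *market price* $\pi(a,d)$ solves $N(d,p)=aB$. The *market clause* $(a,d)$ is the clause $(a,d,\pi(a,d))$. Its *winners* are $W(a,d)=\{v: v(d)>\pi(a,d)\}$.

The market price is what EIP-1559 would charge on a dedicated chain with throughput $aB$ and delay $d$. It is also the highest price at which (1) can hold. It is nonincreasing in $d$. It is also continuous in $d$: our assumption implies that $v(d)$ has no atoms, so $N(d,p)$ is continuous in $d$, and the solution is unique.

**Example 1 (Tiered Pricing).** If a tier with delay $d_i$ and price $p_i$ has demand $a_iB$, then $N(d_i,p_i)\ge a_iB$, so $p_i\le\pi(a_i,d_i)$. Thus a blockchain with full tiers implements the market clauses $(a_i,d_i)$, with $\sum_i a_i=1$.

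Let $I$ be $[1,\infty)$ or $[1,D]$ with $D>1$. The *universal policy* $U_a$ consists of all market clauses $(a,d)$ with $d\in I$. A *market policy* is a finite set of market clauses, possibly together with one universal policy. For such a policy $P$, define
$$S(P,F)=\rho\,\Pr\Big[\bigcup_{(a,d)\in P}W(a,d)\Big].$$

**Lemma 1.** *Every mechanism that implements a market policy $P$ has space at least $S(P,F)$. The* market menu *$\{(d,\pi(a,d)):(a,d)\in P\}$ implements $P$ with space exactly $S(P,F)$.*

*Proof.* The winners of $(a,d)$ arrive at rate exactly $aB$. So (1) holds if and only if almost every winner has utility at least $v(d)-\pi(a,d)$. In particular, almost every winner must be served. By continuity, the union over $U_a$ equals the union over its rational delays, so countably many clauses give the lower bound.

The market menu gives each winner the required utility and serves nobody else. A winner has a best option because $v$ and $\pi$ are continuous and $v$ tends to zero. ∎

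The universal policy also covers clauses with arbitrary prices.

**Lemma 2.** *Every user weakly prefers the market menu of $U_a$ to every truthful mechanism with delays in $I$ and space at most $a$. Hence this menu implements every policy that any such mechanism implements.*

*Proof.* If such a mechanism offers $(d,p)$, it serves everyone with $v(d)>p$. So $N(d,p)\le aB$, which gives $p\ge\pi(a,d)$. Condition (1) is preserved when utilities increase. ∎

## 4 An Overbooking Mechanism

Posting the market menu requires finding the market prices. We first show that the information used by Tiered Pricing is not enough.

### 4.1 Tier Demands are not Enough

Consider $m$ tiers with positive sizes $B_i$ summing to at most $B$, delays $1=d_1<\dots<d_m$, and prices $1>p_1>\dots>p_m>0$. Every stable state of Tiered Pricing under a regular load has this form. Let $B(d)$ be the size of the tier with delay $d$, or zero if there is none. The loads below are *independent* in the sense of Definition 2: value is independent of a one-dimensional urgency.

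**Proposition 1.** *For any such tiers, any $\rho>1$ and any delay $d$, there is a regular independent load under which:*

- *every tier has expected demand exactly $B_i$;*
- *no market clause $(a,d)$ with $a>B(d)/B+1/\rho$ is implemented.*

*For $d=d_m$, the term $1/\rho$ can be dropped.*

The proof is in the appendix. Among any $k$ delays, one has $B(d)\le B/k$. Suppose that a rule rests at such a state, and decides to do so from its parameters and the expected tier demands. Then it also rests there under the load of Proposition 1. So it cannot guarantee a common share above $1/k+1/\rho$ at all of its steady states, however it adapts sizes and delays.

### 4.2 The Shared Pricing Mechanism

Our remedy is to count a transaction toward every tier that it would have accepted.

> **Mechanism 1 (Shared Pricing).** The parameters are the market clauses $(a_i,d_i)_{i\in[k]}$. In each block:
>
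> 1. Post the menu $(d_i,p_i)_{i\in[k]}$.
> 2. Each participating transaction selects one tier, which determines its delay and payment. It also *marks* every tier $i$ with $v(d_i)>p_i$.
> 3. If tier $i$ received $M_i$ marks, set
> $$p_i\leftarrow p_i\Big(1+\frac18\Big(\min\Big\{\frac{M_i}{a_iB},2\Big\}-1\Big)\Big).$$

Anyone who would mark a tier has positive utility and participates. Hence $\mathbb E[M_i]=N(d_i,p_i)$, whatever the other prices are. The tiers decouple into $k$ copies of ordinary EIP-1559, and convergence reduces to a one-dimensional argument of the kind in [16].

**Proposition 2.** *Replace each $M_i$ by its expectation. The only positive fixed point of Mechanism 1 is the market menu, which implements the policy in the least possible space. Prices converge to it from any positive start if, for some $C<14$ and all $i$ and $p>0$,*
$$\Big|\min\Big\{\frac{N(d_i,p)}{a_iB},2\Big\}-1\Big|\le C\,\Big|\ln\frac{p}{\pi(a_i,d_i)}\Big|.$$

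*Proof.* Positive prices are fixed exactly when $N(d_i,p_i)=a_iB$ for all $i$, and Lemma 1 applies. For convergence, let $z=\ln(p_i/\pi(a_i,d_i))\ne0$. The update adds $\ln(1+\xi/8)$ to $z$, where $\xi\in[-1,1]$ is nonzero, has the opposite sign to $z$, and satisfies $|\xi|\le C|z|$. Since $|\ln(1+\xi/8)|\le|\xi|/7<2|z|$, the update strictly decreases $|z|$. The update is continuous, so $z\to0$. ∎

**Remark 1.** Marks do not affect the sender's own service, so honest marking is weakly optimal for the myopic users of this model. A user who cares about future prices could gain by withholding marks. We do not analyze such users.

## 5 Blocks can be Overbooked

Lemma 1 reduces our question to bounding $S(P,F)$. We first find its exact worst case over independent loads, and then turn to correlated ones.

### 5.1 Distributional Assumptions

**Definition 2 (Independent load).** A load is *independent* if $v(d)=v_0h_r(d)$, where $v_0$ is independent of the real-valued *urgency* $r$, and $h_r(d)$ is nonincreasing in $r$ for every $d$.

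The distributions of $v_0$ and $r$ are otherwise arbitrary. The main example is *exponential discounting*, $h_r(d)=e^{-r(d-1)}$. Smoothed deadlines are another.

### 5.2 The Capacity Region of Independent Loads

We will represent winners as subsets of the unit square. Call $A\subseteq(0,1)^2$ a *down-set* if it is closed under decreasing either coordinate. The first lemma limits how far a down-set can extend beyond a hyperbola.

**Lemma 3.** *If $A$ is a down-set of area $\delta$ and $\gamma>0$, then $A\cap\{xy>\gamma\}$ has area at most $(\delta-\gamma)^+-\gamma\ln^+(\delta/\gamma)$.*

*Proof.* Let $f(x)$ be the height of $A$ at $x$, and let $G(x)=\int_0^xf$. As $f$ is nonincreasing, $G(x)\ge xf(x)$. The area in question is therefore
$$\int_0^1\Big(f(x)-\frac\gamma x\Big)^+dx\ \le\ \int_0^1 f(x)\Big(1-\frac{\gamma}{G(x)}\Big)^+dx\ =\ \int_0^\delta\Big(1-\frac\gamma s\Big)^+ds,$$
and the last integral is the claimed bound. ∎

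Rectangles attain this bound. The next lemma lets us make all the winner sets rectangles at once.

**Lemma 4.** *Let $d_1<\dots<d_m$, with $m\ge2$. There are values $1>V_1>\dots>V_m>0$, continuous discount functions $h_1\le\dots\le h_m$ that strictly decrease to zero, and thresholds $\theta_i$ such that*
$$V_jh_l(d_i)>\theta_i\ \text{ if } j\le i\le l,\qquad V_jh_l(d_i)<\theta_i\ \text{ otherwise.}$$
*If $d_{i+1}-1>4(d_i-1)$ for all $i<m$, the discount functions can be exponential.*

*Proof.* Put $t_i=d_i-1$. By monotonicity, it suffices to ensure for all $i<m$ that
$$V_ih_i(d_i)>V_{i+1}h_m(d_i)\quad\text{and}\quad V_{i+1}h_{i+1}(d_{i+1})>V_1h_i(d_{i+1}). \tag{2}$$

In general, take $V_j=2^{-j}$ and $h_l(d)=1/\big(1+((d-1)/c_l)^M\big)$, where $t_l<c_l<t_{l+1}$ and $t_{m+1}=\infty$. As $M\to\infty$, $h_l(d_i)$ tends to 1 if $i\le l$ and to 0 otherwise. So (2) holds for large $M$.

For the exponential case, choose $s_i\in(2t_i,t_{i+1}/2)$ for $i<m$, so that $s_{i+1}>4s_i$. Put $X_1=0$, $X_{i+1}=\sqrt{s_i}$, $r_i=1/\sqrt{s_i}$ and $r_m=0$. Let $V_j=e^{-1-X_j}$ and $h_l(d)=e^{-(1+r_l)(d-1)}$. Then (2) reads
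$$X_i+r_it_i<X_{i+1}\quad\text{and}\quad X_{i+1}+r_{i+1}t_{i+1}<r_it_{i+1}.$$
The first holds because $X_i\le X_{i+1}/2$ and $r_it_i<X_{i+1}/2$. The second holds because $X_{i+1}=r_is_i<r_it_{i+1}/2$ and $r_{i+1}\le r_i/2$. ∎

For shares $a_1,\dots,a_k\in(0,1]$ with $k\ge2$, define $g\in(0,1]$ and $\Phi$ by
$$\sum_i\ln^+\frac{a_i}{g}=\ln\frac\rho g,\qquad \Phi=g+\sum_i(a_i-g)^+. \tag{3}$$
To see that $g$ is well defined, let $a_j$ be a largest share. There is no solution in $(a_j,1]$. For $g\le a_j$, the equation says $\sum_{i\ne j}\ln^+(a_i/g)=\ln(\rho/a_j)$. The right side is positive, so there is a unique solution, and it lies below the second largest share. In particular, $\Phi<\sum_ia_i$.

We can now prove the main result.

**Theorem 1.** *Let $P$ consist of $k\ge2$ market clauses $(a_i,d_i)$ with $d_1<\dots<d_k$, and fix $\rho>1$. Then*
$$\sup_{F\text{ independent}}S(P,F)=\Phi.$$
*Hence $P$ can be implemented within the throughput under every independent load if and only if $\Phi\le1$, and in that case the steady state of Shared Pricing does so. The supremum is approached by regular loads. If $d_{i+1}-1>4(d_i-1)$ for all $i<k$, it is approached by regular loads with exponential discounting.*

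*Proof.* Put $\delta_i=a_i/\rho$, $\gamma=g/\rho$ and $W_i=W(a_i,d_i)$. By (3), $\sum_i\ln^+(\delta_i/\gamma)=\ln(1/\gamma)$.

*Upper bound.* Using quantile functions, write $v_0$ as a nonincreasing function of $x$ and $r$ as a nondecreasing function of $y$, with $(x,y)$ uniform on the unit square. Each $v(d_i)$ is nonincreasing in both coordinates, so $W_i$ is a down-set of area $\delta_i$. The region $\{xy\le\gamma\}$ has area $\gamma+\gamma\ln(1/\gamma)$. Counting this region once and applying Lemma 3 outside it,
$$\Pr\Big[\bigcup_iW_i\Big]\le\gamma+\gamma\ln\frac1\gamma+\sum_i\Big((\delta_i-\gamma)^+-\gamma\ln^+\frac{\delta_i}\gamma\Big)=\frac\Phi\rho .$$

*Lower bound.* Discard the clauses with $a_i\le g$, which can only decrease $S$. Number the others $1,\dots,m$ by increasing delay. We have $m\ge2$, and the spacing condition is inherited if it held. Define
$$y_1=1,\qquad x_i=\delta_i/y_i,\qquad y_{i+1}=\gamma/x_i\ \ (i<m),\qquad x_0=y_{m+1}=0.$$
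For $1\le i<m$ we get $x_{i+1}/x_i=\delta_{i+1}/\gamma>1$ and $y_{i+1}/y_i=\gamma/\delta_i<1$. Moreover, $x_m=\gamma\prod_i(\delta_i/\gamma)=1$.

Take $V_j$, $h_l$ and $\theta_i$ from Lemma 4, and fix $\eta\in(0,1)$. Let the discount function be $h_l$ with probability $y_l-y_{l+1}$. Independently, draw $v_0$ as follows.

- With probability $\eta$, it is uniform on $[0,1]$.
- Otherwise, pick $j$ with probability $x_j-x_{j-1}$, and draw $v_0$ uniformly from an interval in $(0,1)$ around $V_j$, short enough to preserve the strict inequalities of Lemma 4.

This load is regular and independent. Let $E_i$ be the event that the second case occurs and $j\le i\le l$. Its probability is $(1-\eta)x_iy_i=(1-\eta)\delta_i$.

The event $\{v(d_i)>\theta_i\}$ contains $E_i$ and has probability at most $\delta_i+\eta$. This event and $W_i$ are both upper level sets of $v(d_i)$, so one contains the other. Since $\Pr[W_i]=\delta_i$, we get $\Pr[E_i\setminus W_i]\le\eta$. Finally,
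$$\Pr\Big[\bigcup_iE_i\Big]=(1-\eta)\sum_{l=1}^m x_l(y_l-y_{l+1})=(1-\eta)\Big(\sum_{l=1}^m\delta_l-(m-1)\gamma\Big)=(1-\eta)\frac\Phi\rho .$$
Thus $S(P,F)\ge(1-\eta)\Phi-m\rho\eta$. Let $\eta\to0$. The claims about implementation follow from Lemma 1 and Proposition 2. ∎

If loads are restricted to exponential discounting and the delays are closely spaced, $\Phi\le1$ remains sufficient. We do not determine the exact region in that case.

The space needed stays bounded as the number of clauses grows.

**Corollary 1.** *Let $0<a\le b\le1$. For one clause of share $b$ and $k-1\ge1$ clauses of share $a$,*
$$\Phi=b+(k-1)\,a\,\big(1-(b/\rho)^{1/(k-1)}\big). \tag{4}$$
*For the policy $U_a\cup\{(b,1)\}$, the supremum of $S$ over independent loads is $b+a\ln(\rho/b)$. In particular, $U_a$ fits under every independent load if and only if $a(1+\ln(\rho/a))\le1$.*

*Proof.* The solution of (3) is $g=a(b/\rho)^{1/(k-1)}$, which gives (4). As $k\to\infty$, this increases to $b+a\ln(\rho/b)$. The space of $U_a\cup\{(b,1)\}$ is the supremum of the spaces of its finite subpolicies, because rational delays suffice in the union. Apply Theorem 1 to these. ∎

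The largest feasible $a$ is $(1-o(1))/\ln\rho$ as $\rho\to\infty$. By Lemma 2, one menu is then at least as good, for every user, as every tier design on a chain that is smaller by this logarithmic factor.

### 5.3 Correlated Loads

If valuable transactions expire sooner, different delays may have disjoint winners. We show that the winners can only be replaced quickly if prices fall quickly or demand is very elastic.

Fix $a$ and $I=[1,D]$, and write $\pi(d)=\pi(a,d)$. For $\varepsilon>0$ and $R>1$, call a load *$(\varepsilon,R)$-bounded* if $\pi(1)/\pi(D)\le R$ and
$$N(d,p)\le aB\,\big(\pi(d)/p\big)^{\varepsilon}\qquad\text{for all } d\in I,\ 0<p\le\pi(d). \tag{5}$$
Put $T=\varepsilon\ln R$, $\tau=D-1$ and $\omega=(\ln R)/\tau$. Thus $\omega$ is the discount rate that loses a factor $R$ over $I$.

**Theorem 2.** *Let $F$ be $(\varepsilon,R)$-bounded.*

1. *We have $S(U_a,F)\le a(1+T)$.*
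2. *If $v(d)=v_0e^{-r(d-1)}$ with $0<r\le K\omega$, and any dependence between $v_0$ and $r$, then also*
$$S(U_a,F)\le e\,a\Big(1+\sqrt{2T\log_2(1+K)}\Big).$$

*Proof.* For the first part, fix an integer $M$. Choose $1=d_0\le\dots\le d_M=D$ with $\pi(d_i)/\pi(d_{i+1})\le R^{1/M}$. A winner at a delay in $[d_i,d_{i+1}]$ satisfies $v(d_i)>\pi(d_{i+1})$. Assign each winner to the first $i$ for which this inequality holds.

By (5), those assigned to $i=0$ arrive at rate at most $aBe^{T/M}$. Those assigned to $i>0$ also satisfy $v(d_i)\le v(d_{i-1})\le\pi(d_i)$. Their rate is therefore at most
$$N(d_i,\pi(d_{i+1}))-aB\le aB(e^{T/M}-1).$$
Hence $S\le a\big(1+M(e^{T/M}-1)\big)$. Let $M\to\infty$.

For the second part, let $L(t)=\ln\pi(1+t)$ and $\theta(r)=\min_{t\in[0,\tau]}(L(t)+rt)$. A transaction wins at some delay exactly when $\ln v_0>\theta(r)$. We approximate the continuous function $\theta$ by a few of its supporting lines.

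Start with $r_0=0$. Given $r_i$, let $t_i$ attain the minimum in $\theta(r_i)$. Let $r_{i+1}$ be the smallest $r\in(r_i,K\omega]$ with
$$L(t_i)+rt_i-\theta(r)=1/\varepsilon,$$
and stop if there is none.

Suppose that $r_0,\dots,r_m$ have been defined. For $i<m$, the choice of $t_i$ gives
$$r_i(t_i-t_{i+1})\le L(t_{i+1})-L(t_i). \tag{6}$$
Together with the definition of $r_{i+1}$, this yields
$$1/\varepsilon=L(t_i)-L(t_{i+1})+r_{i+1}(t_i-t_{i+1})\le(r_{i+1}-r_i)(t_i-t_{i+1}). \tag{7}$$
So $w_i=\varepsilon(r_i+\omega)(t_i-t_{i+1})$ is positive. Summing (6) gives $\sum_{i<m}w_i\le\varepsilon(\ln R+\omega\tau)=2T$. By (7), $(r_{i+1}+\omega)/(r_i+\omega)\ge1+1/w_i$. Since $\ln(1+1/w)$ is convex and decreasing,
$$m\ln\Big(1+\frac m{2T}\Big)\le\sum_{i<m}\ln\Big(1+\frac1{w_i}\Big)\le\ln(1+K). \tag{8}$$
Thus the process stops, and we let $m$ be its last index.

If $m>2T$, then (8) gives $\log_2(1+K)>2T$, and the claim follows from the first part. Otherwise, $\ln(1+x)\ge x\ln2$ on $[0,1]$ gives $m^2\le2T\log_2(1+K)$.

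By construction, every $r\in[0,K\omega]$ has an $i\le m$ with $L(t_i)+rt_i\le\theta(r)+1/\varepsilon$. So every winner satisfies $v(1+t_i)>e^{-1/\varepsilon}\pi(1+t_i)$ for some $i\le m$. By (5), each of these $m+1$ events has arrival rate at most $e\,aB$. ∎

These bounds cannot be improved. The examples, given in the appendix, have Pareto values and so do not follow the normalization $v_0\le1$.

**Theorem 3.** *Fix $a,\varepsilon,R,D$ and $\rho\ge ae^T$.*

1. *The supremum of $S(U_a,F)$ over $(\varepsilon,R)$-bounded loads is exactly $a(1+T)$.*
2. *For $K\ge2$, the supremum over those with exponential discounting at rates at most $K\omega$ is*
$$a\cdot\Theta\Big(1+\min\big\{T,\sqrt{T\ln(1+K)}\big\}\Big),$$
*with absolute implied constants.*

## 6 Numerical Examples

The table shows the largest share that can be guaranteed to each of $k$ delays under every independent load. The entries for Shared Pricing are computed from Corollary 1 and rounded down. The first row is exact by Example 1 and the last claim of Proposition 1.

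| | $k=2$ | $k=4$ | $k=8$ | all delays |
|---|---|---|---|---|
| Equal tiers, any $\rho$ | 50% | 25% | 12.5% | n/a |
| Shared Pricing, $\rho=2$ | 58.5% | 46.3% | 41.5% | 37.3% |
| Shared Pricing, $\rho=4$ | 53.5% | 38.0% | 32.0% | 27.0% |
| Shared Pricing, $\rho=10$ | 51.3% | 32.9% | 26.0% | 20.4% |

The last column holds for any finite number of tiers, and for the market menu of $U_a$. The experiment of [15] uses four equal tiers and congestion up to 4. For independent loads in that range, the same block can guarantee more to every delay than those four tiers guarantee to their slowest one.

A designer may prefer to keep 80% for immediate service. By Corollary 1, the remaining 20% then supports a share of $0.2/\ln(\rho/0.8)$ at every other delay, provided that this is at most $0.8$. This share is 21.8% at $\rho=2$ and 12.4% at $\rho=4$.

## A Omitted Proofs

**Proof of Proposition 1.** Let $j$ be the last tier with $d_j\le d$. We create one class of users per tier. Class $i$ will join tier $i$ with probability $\alpha_i$ and otherwise stay out.

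*Class sizes.* Choose $0<z_1<\dots<z_m=1$ as follows. If $j=m$, take them all close to 1. If $j<m$, take $z_i$ close to $1/\rho$ for $i\le j$ and close to 1 for $i>j$, with $z_j=z_{j+1}/\rho$. Put $c=\sum_iB_i/(nz_i)$.

In the first case, $c$ is close to $\sum_iB_i/n<1$. In the second, it is close to $(\rho\sum_{i\le j}B_i+\sum_{i>j}B_i)/n<1$. So we may assume $c<1$. Set $\alpha_i=cz_i$, and let class $i$ arrive at rate $B_i/\alpha_i$. These rates sum to $n$.

*Discount functions.* Give class $i$ a deadline in $(d_i,d_{i+1})$, where $d_{m+1}=\infty$. If $d_j<d$, split class $j$ between two deadlines in its interval: a fraction $\varphi=1/\rho$ has one after $d$, and the rest has one before $d$. If $d_j=d$, put $\varphi=1$.

A user with deadline $\ell$ has discount function
$$h(s)=e^{-\eta(s-1)}\psi(s-\ell).$$
Here $\psi=1$ on $(-\infty,0]$, $\psi=\eta$ on $[\eta,\infty)$, and $\psi$ is linear in between. These functions are continuous, strictly decrease to zero, and are ordered by $\ell$. Take $\eta>0$ small enough that:

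- no interval $[\ell,\ell+\eta]$ contains $d$ or a tier delay;
- $\eta<p_me^{-\eta(d-1)}$;
- $\eta(d_m-1)<p_i-p_{i+1}$ for all $i<m$;
- the numbers $\theta_i=p_ie^{\eta(d_i-1)}$ are strictly decreasing and below 1.

*Values.* Let $v_0$ be independent of the deadline, with a positive density on $[0,1]$ such that $\Pr[v_0>\theta_i]=\alpha_i$ for all $i$. This is possible because $0<\alpha_1<\dots<\alpha_m<1$. The load is regular and independent.

*Tier demands.* A user of class $i$ values every later tier at most $\eta<p_m$, so she does not use it. She prefers tier $i$ to every earlier tier, since waiting costs her at most $\eta(d_m-1)$. She therefore joins tier $i$ if $v_0>\theta_i$ and stays out otherwise. Tier $i$ has expected demand $B_i$.

*The clause fails.* Let $q=\theta_je^{-\eta(d-1)}$, which exceeds $\eta$. Then $v(d)>q$ exactly when the deadline is after $d$ and $v_0>\theta_j$. Hence
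$$N(d,q)=\varphi B_j+\sum_{i>j}B_i\frac{\alpha_j}{\alpha_i}\le B(d)+\frac B\rho ,$$
and $N(d,q)=B(d)$ if $d=d_m$. If $aB>N(d,q)$, then $\pi(a,d)<q$. Users of class $j$ with deadline after $d$ and $v_0$ slightly below $\theta_j$ are then winners of $(a,d)$. They have positive probability and are not served, so (1) fails. ∎

**Proof of Theorem 3.** The upper bounds are Theorem 2. For the lower bounds, let $\Pr[v_0>x]=x^{-\varepsilon}$ for $x\ge1$, and let the discount rate $r$ be independent of $v_0$. Put $s=\varepsilon\tau r$, $t=(d-1)/\tau$ and $M(t)=\mathbb E[e^{-st}]$. Then
$$N(d,p)=n\,\mathbb E\big[\min\{1,e^{-st}p^{-\varepsilon}\}\big]\le nM(t)p^{-\varepsilon},$$
with equality for $p\ge1$. This is continuous in $p$ and strictly decreasing wherever it is below $n$, so the assumption of Section 2 holds.

Suppose that $M(1)\ge e^{-T}$. Since $\rho\ge ae^T$, we get $\pi(d)^\varepsilon=\rho M(t)/a\ge1$ for all $t\in[0,1]$. It follows that the load is $(\varepsilon,R)$-bounded. Given $s$, a transaction wins at some delay with probability $\max_{t\in[0,1]}e^{-st}\pi(d)^{-\varepsilon}$. If $s$ has density $f$, we obtain
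$$S(U_a,F)=a\int_0^\infty\max_{t\in[0,1]}f_t(s)\,ds,\qquad f_t(s)=\frac{e^{-st}f(s)}{M(t)}. \tag{9}$$

Let $s$ have the Gamma distribution with shape $c=T/\ln(1+K)$ and scale $K$. Then $M(t)=(1+Kt)^{-c}$, so $M(1)=e^{-T}$. The density $f_t$ is Gamma with shape $c$ and scale $\sigma=K/(1+Kt)$, which ranges over $[K/(1+K),K]$.

For fixed $s$, the Gamma density is unimodal in $\sigma$, with maximum $c^ce^{-c}/(\Gamma(c)s)$ at $\sigma=s/c$. So the interval $J=[cK/(1+K),\,cK]$ contributes
$$\frac{c^ce^{-c}}{\Gamma(c)}\ln(1+K)=T\kappa(c),\qquad \kappa(c)=\frac{c^ce^{-c}}{\Gamma(c+1)},$$
to the integral in (9). Below $J$ the smallest scale is best, and above $J$ the largest is. These two ranges contribute $\Pr[Z<c]+\Pr[Z>c]=1$, where $Z$ is Gamma with shape $c$ and scale 1. Therefore
$$S(U_a,F)=a\big(1+T\kappa(c)\big).$$
As $K\to\infty$, we have $c\to0$ and $\kappa(c)\to1$. This proves the first part.

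For the second part, fix $K\ge2$, so that $c\le T$, and condition $s$ on $s\le cK$. Then $r\le KT/(\varepsilon\tau)=K\omega$. The conditioning increases $M(1)$, so (9) still applies. It also replaces each $f_t$ by its normalized restriction to $[0,cK]$, which is larger on $J$. Hence $S(U_a,F)\ge aT\kappa(c)$.

The function $\kappa$ is positive and continuous, tends to 1 at zero, and is asymptotic to $(2\pi c)^{-1/2}$ at infinity by Stirling's formula. So
$$T\kappa(c)=\Omega\big(T\min\{1,c^{-1/2}\}\big)=\Omega\Big(\min\big\{T,\sqrt{T\ln(1+K)}\big\}\Big).$$
Since $S(U_a,F)\ge a$ for every load, the claim follows. ∎
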